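\documentclass[11pt]{article}
\usepackage[letterpaper, text={6.5in, 9.0in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\title{Statistical Inference in High-dimensional Classification\\ without a Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference for the coefficients of the linear classifier that minimizes a convex population loss, when nothing is known about the data beyond tail and curvature bounds. We show that the smoothness of the loss determines the largest dimension $p$ at which $n$ observations allow root-$n$ inference. For logistic regression the threshold is $p\asymp n/\log n$. Below it, a higher-order de-biased version of the $L_1$-regularized classifier gives intervals of length $O(n^{-1/2})$, and it has the classical sandwich limit when $p=o(n/\log n)$. Above it, no estimator is root-$n$ consistent, even for small perturbations of a Gaussian mixture. When $\alpha=n/p$ is fixed, root-$n$ inference is impossible unless the loss extends to an entire function. For Gaussian-smoothed losses it is possible once $\alpha$ exceeds a constant. More generally, Gevrey smoothness of order $\sigma$ corresponds to the dimension $n/(\log n)^{2\sigma-1}$. The estimator runs in polynomial time and needs no knowledge of the covariance.
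\end{abstract}

\keywords{De-biased estimator; Logistic regression; Misspecified model; Support vector machine; Variable selection.}

\section{Introduction}

Classifiers are now routinely trained on gene expression profiles, spectra and medical images, where the number of features $p$ is comparable to the number of observations $n$. A good prediction rule is often only part of the goal. The investigator also wants to know which features matter, with a confidence interval or a $p$-value for each. Such data seldom follow a known distribution, so it is important to find out how much of this can be done without one.

We consider linear classifiers defined by a convex loss $V$, such as logistic regression and the support vector machine (SVM). Their natural target is the minimizer $w_0$ of the population loss, which is defined whether or not any model holds. \citet{HZ} proposed variable selection through tests on the coordinates of $w_0$ in the limit $n/p\to\alpha$. Using the replica method, they derived a de-biased $L_1$-regularized classifier for a mixture of two Gaussians with a common known covariance $\Sigma$. In that model $w_0$ is a multiple of $\Sigma^{-1}\mu$, where $\pm\mu$ are the class means. They suggest that this remains approximately true more generally. We ask whether the inference they propose is possible at all once the Gaussian model is dropped.

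Most of the theory for proportional $n$ and $p$ rests on a model. \citet{Mignacco} and \citet{Loureiro} analyzed classifiers for Gaussian mixtures. \citet{SC} and \citet{ZSC} developed inference for a correctly specified logistic model with Gaussian features, and \citet{Bellec} for single-index models. \citet{CLM} obtained root-$n$ estimators by the method of moments, and \citet{Lu} studied linear functionals in the linear model. \citet{Yaakoubi} examined how the Gaussian formulas break down for non-Gaussian data.

Without a model, the available results need a smaller dimension. For fixed $p$ the minimizer of the empirical loss is asymptotically normal with the sandwich variance \citep{White}. \citet{HS} extended this to $p$ of order $\sqrt n$, up to logarithms. Bias correction raises the range to $p=o(n^{2/3})$, again up to logarithms, for least squares \citep{CKR} and for smooth $Z$-estimators including logistic regression \citep{Lin}. The latter is the closest result to ours that we know. Expansions of higher order go further for smooth functionals of a mean or a covariance \citep{KL}, and \citet{CK} reach $p\log^2n=o(n)$ for least squares. We know of no earlier work that locates the threshold for a classification loss.

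This paper locates it. For the logistic loss it is $p\asymp n/\log n$. Thus the proportional regime is out of reach for every method, and it is missed by exactly one logarithm. The obstacle lies in the loss. If a Lipschitz convex loss is convolved with a Gaussian density, then root-$n$ inference becomes possible for $p\le cn$. Conversely, every loss that allows this extends to an entire function. All of these statements are proved, and none depends on the replica method.

Several tools come from earlier work. Correcting bias with $U$-statistics of growing order is the method of higher-order influence functions \citep{Robins}; see also \citet{KV}. The recursion that computes our estimator is adapted from color coding \citep{AYZ}. The lower bound uses the second moment method \citep{IS} and a hidden non-Gaussian direction in the spirit of \citet{DKS}. The main new step is a variance bound for $U$-statistics indexed by trees, which has no factorial loss and assumes only sub-Gaussian tails.

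Section~\ref{sec:main} defines the estimator and states the upper and lower bounds. Section~\ref{sec:impl} gives the algorithm. Section~\ref{sec:ex} treats logistic regression, the SVM and the smoothed SVM. Section~\ref{sec:dis} discusses what remains open, and the Appendix contains the proofs.

\section{De-biased estimator and the dimension threshold}\label{sec:main}

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\R^p\times\{-1,1\}$, and write $u=yx$ and $u_i=y_ix_i$. Define
\[
L(w)=\E V(u^Tw),\qquad w_0=\arg\min_wL(w),
\]
\[
H=\E[V''(u^Tw_0)uu^T],\qquad J=\E[V'(u^Tw_0)^2uu^T].
\]
Fix $A\ge1$. Let $\cP_p(A)$ be the class of all distributions for which $w_0$ exists and
\begin{equation}\label{class}
\sup_{\|a\|=1}\E\exp\{(a^Tu)^2/A^2\}\le2,\qquad \|w_0\|\le A,\qquad H\succeq I/A,\qquad J\succeq I/A.
\end{equation}
Here $\|\cdot\|$ is the Euclidean or operator norm. The two classes may have different covariances, the coordinates of $x$ may be discrete and dependent, and no form is assumed for $P(y=1\mid x)$.

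For $\sigma\ge1/2$, we say that a convex loss has \emph{smoothness order $\sigma$} if
\begin{equation}\label{smooth}
|V'(0)|\le A,\qquad \sup_t|V^{(r+1)}(t)|\le A^r(r!)^{\sigma}\quad\text{for all }r\ge1.
\end{equation}
This is a uniform Gevrey condition. The logistic loss has order $1$, and Gaussian-smoothed losses have order $1/2$ (Section~\ref{sec:ex}). Put
\[
\kappa=\frac{(p+\log n)(\log n)^{2\sigma-1}}{n},\qquad n_0=\lceil n\sqrt\kappa\,\rceil,\qquad K=\Big\lfloor\frac{\log n}{3}\Big\rfloor,\qquad m=\Big\lfloor\frac{n-2n_0}{K}\Big\rfloor .
\]
Split the data into two pilot samples $I',I''$ of size $n_0$ and $K$ blocks $I_1,\dots,I_K$ of size $m$. Let $I_*$ be the union of the blocks, and let $n_1=Km$. For any $0\le\lambda\le A/\sqrt{n_0}$, compute
\begin{equation}\label{pilot}
\hat w\in\arg\min_w\Big\{\frac1{n_0}\sum_{i\in I'}V(u_i^Tw)+\lambda\|w\|_1\Big\},\qquad
B=\Big\{\frac1{n_0}\sum_{i\in I''}V''(u_i^T\hat w)u_iu_i^T\Big\}^{-1}.
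\end{equation}
If either fails to exist, the output of the procedure is arbitrary.

Let $z=B^{1/2}u$ and $c_r(u)=V^{(r+1)}(u^T\hat w)/r!$. Define symmetric tensors of order $r+1$ by
\[
S_0(u)=-c_0(u)z,\qquad S_1(u)=I-c_1(u)zz^T,\qquad S_r(u)=-c_r(u)z^{\otimes(r+1)}\quad(r\ge2).
\]
We view each as a map from $r$ vectors to one vector. Let $S_r$ be the mean of $S_r(u)$ given the pilot samples, and let $\hat S_r^b$ be its average over block $I_b$. Expanding $\nabla L(w_0)=0$ around $\hat w$ shows that $h_*=B^{-1/2}(w_0-\hat w)$ formally satisfies
\[
h_*=S_0+S_1[h_*]+S_2[h_*,h_*]+\cdots .
\]
Repeated substitution produces one term $t(T)$ for each rooted plane tree $T$. If the root has subtrees $T_1,\dots,T_r$, with $r\ge0$, then $t(T)=S_r[t(T_1),\dots,t(T_r)]$.

Suppose $T$ has $|T|\le K$ nodes. Give its nodes distinct labels from $\{1,\dots,K\}$, and use $\hat S_r^b$ in place of $S_r$ at the node labelled $b$. Let $\hat t(T)$ be the average of the result over all such labelings. Since the blocks are independent, $\hat t(T)$ is unbiased for $t(T)$. The de-biased estimator is
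\begin{equation}\label{est}
\bar w=\hat w+B^{1/2}\sum_{|T|\le K}\hat t(T).
\end{equation}
The one-node tree gives the usual one-step correction. The other trees remove the bias that it leaves.

\begin{Proposition}\label{upper}
Let $V$ satisfy \eqref{smooth}. There are $c,C>0$, depending only on $A$ and $\sigma$, for which the following holds whenever $\kappa\le c$. For every distribution in $\cP_p(A)$ there is an event, determined by the pilot samples and of probability at least $1-C/n$, on which every unit vector $a$ satisfies
\begin{equation}\label{lin}
a^T(\bar w-w_0)=-\frac1{n_1}\sum_{i\in I_*}V'(u_i^Tw_0)\,a^TH^{-1}u_i+R_a,\qquad
\E(R_a^2\mid\text{pilot samples})\le\frac{C\kappa^{1/4}}{n}.
\end{equation}
\end{Proposition}

The leading term is the one from fixed-dimensional theory. Its variance $a^TH^{-1}JH^{-1}a/n_1$ can be estimated by $\hat\tau_a^2/n_1$, where
\[
\hat\tau_a^2=\frac1{n_1}\sum_{i\in I_*}\{V'(u_i^T\hat w)\,a^TBu_i\}^2 .
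\]
For a class $\cP$ of distributions, let $r_n(\cP)$ be the infimum of all $r$ such that some estimator of the first coordinate $w_{0,1}$ is within $r$ of it with probability at least $0.9$ throughout $\cP$.

\begin{corollary}\label{ci}
Under the conditions of Proposition~\ref{upper}, $r_n(\cP_p(A))\le C/\sqrt n$. Moreover, uniformly over $\cP_p(A)$ and unit vectors $a$,
\[
\sup_t\Big|P\Big\{\frac{\sqrt{n_1}\,a^T(\bar w-w_0)}{\hat\tau_a}\le t\Big\}-\Phi(t)\Big|\le C\kappa^{1/12}.
\]
\end{corollary}

Hence $\bar w_j\pm\Phi^{-1}(1-\gamma/2)\,\hat\tau_{e_j}/\sqrt{n_1}$ covers $w_{0,j}$ with probability within $C\kappa^{1/12}$ of $1-\gamma$, for each $j$. Inverting this interval gives a test of $w_{0,j}=0$.

We turn to the converse, which needs no smoothness. Call $V$ a \emph{margin loss} if it is convex, nonincreasing and Lipschitz, tends to $0$ at $+\infty$, and is differentiable at $0$ with $V'(0)<0$. Let $\cN_p$ be the class of distributions in which $y$ is a fair sign independent of $u$, and $u$ has density between $1/2$ and $3/2$ with respect to $N(\mu,I)$ for some unit vector $\mu$. Density one gives the Gaussian mixture $x\mid y\sim N(y\mu,I)$.

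We show in the Appendix that $w_0$ is unique throughout $\cN_p$. For the Gaussian mixture it equals $\rho\mu$, where $\rho>0$ depends only on $V$. The margin $Z=u^Tw_0$ is then $N(\rho,\rho^2)$. Define
\begin{equation}\label{G}
G(\omega)=\big|\E\{V'(Z)e^{i\omega Z}\}\big| .
\end{equation}

\begin{Proposition}\label{lower}
Let $V$ be a margin loss and $0<\beta<1$. There are $c,C,d_0>0$, depending only on $V$ and $\beta$, with the following property. For every integer $d$ with $d_0\le d\le\min(p-2,n)$ and every $\omega\ge C\sqrt{n\log d/d}$, there are distributions $P_v,Q_v\in\cN_p$, indexed by unit vectors $v\in\R^d$, such that:
\begin{enumerate}
\item[(i)] $P_v$ is a Gaussian mixture with identity covariance, and $w_{0,1}=0$ under $P_v$.
\item[(ii)] $|dQ_v/dP_v-1|\le\sqrt{d/(32n)}$. Under $Q_v$ we have $w_{0,1}=\Delta$, where $\Delta$ does not depend on $v$ and
\[
|\Delta|\ge c\sqrt{d/n}\;G(\omega).
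\]
\item[(iii)] Under all these distributions, $w_0$ has at most $d+2$ nonzero coordinates.
\item[(iv)] The total variation distance between $\int P_v^n\,dv$ and $\int Q_v^n\,dv$ is at most $\beta$, where $dv$ is the uniform probability on the sphere.
\end{enumerate}
\end{Proposition}

Thus a test of $w_{0,1}=0$ that has level $\gamma$ for Gaussian mixtures has power at most $\gamma+\beta$ against some $Q_v$. An interval with coverage $1-\gamma$ on $\cN_p$ has length at least $|\Delta|$ with probability at least $1-2\gamma-\beta$ under some $P_v$, that is, even when the Gaussian model is exactly true. Taking $\beta=1/2$ gives
\begin{equation}\label{rlow}
r_n(\cN_p)\ge|\Delta|/2,
\end{equation}
since a more accurate estimator would give a test with both error probabilities at most $0.1$. By (iii), assuming that only a fixed fraction of the coefficients is nonzero changes only the constants.

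The next corollary shows that the smoothness assumed in Proposition~\ref{upper} is necessary on every bounded interval.

\begin{corollary}\label{necessary}
Let $V$ be a margin loss and $\sigma\ge1/2$. Suppose that $r_n(\cN_{p_n})=O(n^{-1/2})$ for a sequence with $\liminf_np_n(\log n)^{2\sigma-1}/n>0$. Then $V$ is infinitely differentiable, and for each $t_0>0$ there is a constant $C$ with
\[
\sup_{|t|\le t_0}|V^{(r+1)}(t)|\le C^r(r!)^\sigma\quad\text{for all }r\ge1 .
\]
In particular, if root-$n$ estimation is possible at some fixed $\alpha=n/p$, then $V$ extends to an entire function.
\end{corollary}

There is a simple heuristic behind these results. An estimated margin equals the true margin plus noise with variance of order $p/n$. This noise damps frequency $\omega$ of the loss by a factor $\exp(-c\omega^2p/n)$. The damped signal drops below the sampling error at $\omega\asymp\sqrt{n\log n/p}$, so whatever the loss contains above that frequency cannot be recovered.

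\section{Implementation}\label{sec:impl}

The number of labelled trees in \eqref{est} is superpolynomial in $n$, but their sum can be computed by a recursion over subsets. For $E\subset\{1,\dots,K\}$, let $W(E)$ be the sum of the values of all plane trees whose nodes carry each label of $E$ exactly once. Start from $W(\emptyset)=0$ and $\Pi_i(r,\emptyset)=1\{r=0\}$ for $i\in I_*$. Then process the nonempty sets $E$ in order of size.

\begin{itemize}
\item Sum over the label $b$ of the root:
\[
W(E)=\sum_{b\in E}\Big\{W(E\setminus\{b\})-\frac1m\sum_{i\in I_b}z_i\sum_{r=0}^{|E|-1}c_r(u_i)\,\Pi_i(r,E\setminus\{b\})\Big\}.
\]
\item Update the sums over ordered partitions of $E$ into $r$ subtrees. Set $\Pi_i(0,E)=0$ and, for $r\ge1$,
\[
\Pi_i(r,E)=\sum_{\emptyset\ne E'\subset E}\{z_i^TW(E')\}\,\Pi_i(r-1,E\setminus E').
\]
\end{itemize}

With $(K)_k=K(K-1)\cdots(K-k+1)$, the estimator is
\[
\bar w=\hat w+B^{1/2}\sum_{E\ne\emptyset}W(E)/(K)_{|E|}.
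\]
Given \eqref{pilot} and $B^{1/2}$, this takes $O(np^2+np2^K+nK3^K)=O(np^2+n^{5/4}p+n^{3/2})$ arithmetic operations and derivative evaluations. No tensor is stored, and one run gives all $p$ coordinates.

\section{Examples}\label{sec:ex}

\subsection{Logistic regression}

Let $V(t)=\log(1+e^{-t})$. The derivative $V'(t)=-1/(1+e^t)$ is analytic and bounded by $1$ in the strip $|\operatorname{Im}t|\le\pi/2$. By Cauchy's estimate, \eqref{smooth} holds with $\sigma=1$. Its poles at $\pm i\pi$ make $G(\omega)$ of exact order $e^{-\pi\omega}$, and the two bounds meet.

\begin{corollary}\label{logistic}
For the logistic loss and every sufficiently large $A$, there are $c,C>0$ such that, for all large $n$,
\[
r_n(\cP_p(A))\le Cn^{-1/2}\quad\text{if }p\le\frac{cn}{\log n},\qquad
r_n(\cP_p(A))\ge n^{-1/4}\quad\text{if }p\ge\frac{Cn}{\log n}.
\]
If $p\log n/n\to0$, the intervals of Corollary~\ref{ci} are asymptotically exact. If $p\log n/n\to\infty$, then $r_n(\cP_p(A))\ge n^{-o(1)}$. If $n/p\to\alpha\in(0,\infty)$, then $r_n(\cP_p(A))\ge\exp(-C_\alpha\sqrt{\log n})$ for all large $n$.
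\end{corollary}

The change is abrupt. As $p$ passes through the order $n/\log n$, the best accuracy goes from $n^{-1/2}$ to slower than every power of $n$.

\subsection{Support vector machine}

For $V(t)=(1-t)_+$, integration by parts gives $\omega G(\omega)\to f(1)>0$, where $f$ is the density of $Z$. Taking $d=p-2$ in \eqref{rlow}, we obtain
\[
r_n(\cN_p)\ge\frac{c\,p}{n\sqrt{\log p}}
\]
for all large $p\le n$. Root-$n$ inference therefore fails once $p/\sqrt{n\log n}\to\infty$.

Now fix $s>0$ and let $V_s(t)=\E(1-t-sg)_+$ with $g\sim N(0,1)$. This is the Gaussian density-convoluted SVM loss of \citet{WZGZ}. Its second derivative is a Gaussian density, so Fourier inversion gives
\[
|V_s^{(r+1)}|\le\frac1{2\pi}\int|\omega|^{r-1}e^{-s^2\omega^2/2}\,d\omega\le C_s^r\sqrt{r!}.
\]
Thus $\sigma=1/2$. The same argument applies to any Lipschitz convex loss convolved with a Gaussian density.

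For these losses $\kappa=(p+\log n)/n$. Corollary~\ref{ci} gives root-$n$ inference at every fixed $\alpha\ge\alpha_0(A)$, with coverage error $O(\alpha^{-1/12})$. It gives the sandwich limit whenever $p=o(n)$. The target is the minimizer of the smoothed loss, which in general differs from that of the original loss.

\section{Discussion}\label{sec:dis}

For a Gaussian mixture with a common covariance, all margin losses have the same population direction, so the choice of loss does not affect which variables are null. Outside that model, the choice of loss decides whether root-$n$ inference is possible. The logistic loss allows it up to $p\asymp n/\log n$ and no further. Gaussian-smoothed losses allow it up to $p\asymp n$.

Several questions remain. Our constants are not optimized, the positive result needs $\alpha$ to be large, and we have run no simulations. At fixed $\alpha$ we bound the error of the normal approximation but do not identify the limit law. Above the logistic threshold we prove only a lower bound on the rate, and we give no matching upper bound for the unsmoothed SVM. Finally, the necessary condition in Corollary~\ref{necessary} is local in $t$, whereas \eqref{smooth} is uniform.

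\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\subsection*{Proof of Proposition \ref{upper}}

Constants $c,C$ depend only on $A$ and $\sigma$ and may change from line to line. Put
\[
q=p+\log n,\qquad\delta=\sqrt{q/n_0},\qquad\Lambda=(\log n)^{\sigma-1/2},\qquad\epsilon=\kappa^{1/4}.
\]
Then $\delta\le\Lambda\delta\le\epsilon$. We take $\kappa$ small, which also forces $n$ to be large and $n_1\ge n/2$. For a random scalar, vector or matrix $X$, write $\|X\|_{L^s}=(\E\|X\|^s)^{1/s}$.

We use three standard inequalities \citep{Vershynin,BLM}.
\begin{enumerate}
\item[(F1)] Let $\zeta_1,\dots,\zeta_N$ be independent centered vectors, or symmetric matrices, in dimension $p$. Suppose $a^T\zeta_i$, or $a^T\zeta_ia$, has sub-exponential norm at most $C$ for every unit $a$. Then, with probability at least $1-2e^{-t}$,
\[
\Big\|N^{-1}\sum_i\zeta_i\Big\|\le C\big\{\sqrt{(p+t)/N}+(p+t)/N\big\}.
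\]
This is Bernstein's inequality applied on a net of the sphere.
\item[(F2)] (Marcinkiewicz--Zygmund.) For i.i.d. real $X_i$ and $s\ge2$,
\[
\Big\|m^{-1}\sum_{i\le m}X_i-\E X_1\Big\|_{L^s}\le C\sqrt{s/m}\,\|X_1\|_{L^s}.
\]
\item[(F3)] (Efron--Stein.) The variance of a function of independent blocks is at most the sum, over the blocks, of its expected conditional variance given all the other blocks.
\end{enumerate}

\paragraph{Step 1: the pilot estimates.}
Since $V''$ and $V'''$ are bounded and $u$ is sub-Gaussian, $\nabla L$ and $\nabla^2L$ are $C$-Lipschitz. Hence $h^T\nabla L(w_0+h)\ge\|h\|^2/(2A)$ for $\|h\|\le c$. Let $\hat L$ be the average loss over $I'$. By (F1), $\nabla\hat L$ is $C$-Lipschitz with probability at least $1-2/n$.

Consider the sphere of radius $R=C_1\delta$ about $w_0$, and an $(\eta R)$-net of it with at most $(3/\eta)^p$ points. By (F1) and a union bound, $\|\nabla\hat L-\nabla L\|\le C_\eta\delta$ on the net with probability at least $1-2/n$. Every subgradient of the penalty has norm at most $\lambda\sqrt p\le A\delta$. So on the whole sphere, the one-sided radial derivatives of the objective in \eqref{pilot} are at least
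\[
R/(2A)-C\eta R-C_\eta\delta-A\delta .
\]
This is positive if we first choose $\eta$ small and then $C_1$ large. By convexity, $\hat w$ exists and $\|\hat w-w_0\|\le C\delta$.

Given $\hat w$, (F1) applied to $I''$ gives $\|B^{-1}-\nabla^2L(\hat w)\|\le C\delta$ with probability at least $1-2/n$. On the intersection of these events,
\begin{equation}\label{good}
cI\preceq B\preceq CI,\qquad\|B-H^{-1}\|+\|h_*\|+\|S_0\|+\|S_1\|\le C\delta .
\end{equation}
From now on we condition on pilot samples for which this holds.

For every real or complex vector $Y$ we have $\|z^TY\|_{L^s}\le C\sqrt s\,\|Y\|$ for $s\ge1$. Also $c_0(u)$ is sub-Gaussian, and $|c_r(u)|\le\bar c_r:=A^r(r!)^{\sigma-1}$ for $r\ge1$. Using $r^r\le e^rr!$ and $r!\le K^{r-1}$, we get
\begin{equation}\label{coef}
\bar c_r\,(r+1)^{(r+1)/2}\le C^r(r!)^{\sigma-1/2}\le C^r\Lambda^{r-1},\qquad1\le r\le K .
\end{equation}

\paragraph{Step 2: the bias.}
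By H\"older's inequality and \eqref{coef}, $S_r$ has norm at most $C^r\Lambda^{r-1}$ as a multilinear map, for $2\le r\le K$.

Let $D(T)$ be the number of nodes of $T$ with at most one child. In a tree with $k$ nodes the numbers of children sum to $k-1$, so $D(T)\ge(k+1)/2$. There are at most $4^k$ plane trees with $k$ nodes. If no node has more than $K$ children, induction using \eqref{good} gives
\begin{equation}\label{mean}
\Lambda\|t(T)\|\le C^{k}\epsilon^{D(T)}\le C^k\epsilon^{(k+1)/2}.
\end{equation}
Indeed, a node with at most one child contributes a factor $C\epsilon$, and a node with $r\ge2$ children contributes $C^r$.

Put $\bar h=\sum_{|T|\le K}t(T)$ and $F(h)=\sum_{r=0}^{K-1}S_r[h,\dots,h]$. By \eqref{good} and \eqref{mean}, both $h_*$ and $\bar h$ lie in the ball of radius $C\epsilon/\Lambda$ about $0$. On that ball the derivative of $F$ has norm at most
\[
C\epsilon+\sum_{r\ge2}rC^r(C\epsilon)^{r-1}\le1/2 .
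\]

Expand $F(\bar h)$ by multilinearity. Every tree with at most $K$ nodes appears exactly once. The remaining terms are distinct trees with more than $K$ nodes, in which every node has fewer than $K$ children. Thus \eqref{mean} gives $\|F(\bar h)-\bar h\|\le(C\sqrt\epsilon)^K$.

Next, $\E[V'(u^T\hat w+z^Th_*)z]=B^{1/2}\nabla L(w_0)=0$. Taylor's theorem and \eqref{coef} give
\[
\|F(h_*)-h_*\|\le\bar c_K\sup_{\|a\|=1}\E\big(|z^Th_*|^K|a^Tz|\big)\le C^K\Lambda^{K-1}\|h_*\|^K\le(C\epsilon)^K .
\]
Since $F$ is $1/2$-Lipschitz on the ball and $K=\lfloor(\log n)/3\rfloor$, for small $\epsilon$ we obtain
\begin{equation}\label{bias}
\|\bar h-h_*\|\le(C\sqrt\epsilon)^K\le C\sqrt\epsilon/n .
\end{equation}

\paragraph{Step 3: a moment bound for weighted trees.}
A single labeling is too noisy for our purpose, because each block has only about $n/K$ observations. To use the averaging over labelings, we represent it through complex weights.

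Let $\xi_b=2e^{i\theta_b}$, $b=1,\dots,K$, where the $\theta_b$ are independent with density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$. Then
\begin{equation}\label{weights}
|\xi_b|=2,\qquad\E\xi_b=1,\qquad\E\xi_b^j=0\quad(j\ge2).
\end{equation}
In this step the weights are held fixed.

We allow a tree to have one \emph{marked} leaf, which carries a fixed unit vector $a$. The marked leaf counts in $|T|$ but not in $D(T)$. For a set $E$ of excluded blocks, define $Y_T^E\in\mathbb C^p$ recursively. If $T$ is the marked leaf, put $Y_T^E=a$. Otherwise let $T_1,\dots,T_r$ be the subtrees of the root, and put
\[
Y_T^E=\frac1K\sum_{b\notin E}\xi_b\times
\begin{cases}
\hat S_0^b,&r=0,\\[2pt]
\hat S_1^b\,[Y_{T_1}^E],&r=1,\\[2pt]
\hat S_r^b\,[Y_{T_1}^{E\cup\{b\}},\dots,Y_{T_r}^{E\cup\{b\}}],&r\ge2.
\end{cases}
\]
Note that $Y_T^E$ depends only on the blocks outside $E$. We claim that for all $E$ and all $|T|\le K$,
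\begin{equation}\label{moment}
\Lambda\,\|Y_T^E\|_{L^{4K/|T|}}\le C^{|T|}\epsilon^{D(T)}\Lambda^{1\{T\text{ is marked}\}} .
\end{equation}

Let $\mathbf Z$ be the $n_1\times p$ matrix with rows $z_i^T$, $i\in I_*$. Apply (F1) to real and imaginary parts and integrate the tail. Since $4K\le2q$, this gives, with \eqref{good},
\begin{equation}\label{basic}
\Big\|\frac1K\sum_{b\notin E}\xi_b\hat S_r^b\Big\|_{L^{4K}}\le C\delta\quad(r=0,1),\qquad
\big\|\mathbf Z/\sqrt{n_1}\big\|_{L^{4K}}\le C .
\end{equation}
So an unmarked leaf satisfies $\Lambda\|Y_T^E\|_{L^{4K}}\le C\epsilon$. By H\"older's inequality, a root with one child multiplies the bound for its subtree by at most $C\epsilon$.

Now let the root have $r\ge2$ children. For $i\in I_b$ with $b\notin E$, put
\[
f_i=c_r(u_i)\prod_{j=1}^rz_i^TY_{T_j}^{E\cup\{b\}},\qquad M_b=\frac1m\sum_{i\in I_b}|f_i|^2 .
\]
Then $Y_T^E=-n_1^{-1}\sum_{b\notin E}\sum_{i\in I_b}\xi_bf_iz_i$, and hence
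\begin{equation}\label{branch}
\|Y_T^E\|\le2\,\big\|\mathbf Z/\sqrt{n_1}\big\|\,\Big(\frac1K\sum_{b\notin E}M_b\Big)^{1/2}.
\end{equation}

Let $s=2K/(|T|-1)$, so that $2\le s\le2K/r$. Given the blocks other than $b$, the $f_i$ with $i\in I_b$ are i.i.d. By H\"older's inequality, the conditional $L^{s'}$ norm of $|f_i|^2$ is at most
\[
\bar c_r^{\,2}(Crs')^r\prod_j\|Y_{T_j}^{E\cup\{b\}}\|^2\qquad(s'\ge1).
\]
Use this with $s'=1$ and $s'=s$, and apply (F2). The conditional $L^s$ norm of $M_b$ is then at most
\[
\bar c_r^{\,2}(Cr)^r\big\{1+C\sqrt{s/m}\;s^r\big\}\prod_j\|Y_{T_j}^{E\cup\{b\}}\|^2 .
\]
The factor in braces is bounded, because $s^r\le(2K/r)^r\le e^K\le n^{1/3}$, while $s\le K$ and $m\ge n/(2K)$.

Next use \eqref{coef}, and H\"older's inequality with $\sum_j|T_j|/(4K)=1/(2s)$. This yields
\[
\|M_b\|_{L^s}^{1/2}\le C^r\Lambda^{r-1}\prod_j\|Y_{T_j}^{E\cup\{b\}}\|_{L^{4K/|T_j|}} .
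\]
Apply Minkowski's inequality to the average of the $M_b$ in \eqref{branch}. Then apply \eqref{basic} and H\"older's inequality with $|T|/(4K)=1/(4K)+1/(2s)$. We find
\[
\Lambda\|Y_T^E\|_{L^{4K/|T|}}\le C^r\max_{b\notin E}\prod_j\Big(\Lambda\|Y_{T_j}^{E\cup\{b\}}\|_{L^{4K/|T_j|}}\Big).
\]
The constants in the three cases do not depend on $T$, and the numbers of children sum to $|T|-1$. Multiplying over the nodes proves \eqref{moment}.

\paragraph{Step 4: the variance.}
Let $T$ be an unmarked tree with $k\le K$ nodes, and let $\|a\|=1$. Attach a marked leaf carrying $a$ to the root. For each labeling, the inner product of $a$ with the value of the tree is the full contraction of the tensors along the edges of this enlarged tree. The tensors are symmetric, so the contraction can be evaluated starting from any node.

Let $\nu$ be a node of $T$ with $r$ children. Deleting $\nu$ from the enlarged tree leaves $r+1$ branches $T_0,\dots,T_r$, where $T_0$ contains the marked leaf. Root each branch at its neighbor of $\nu$. Every remaining node of $T$ keeps its degree, and hence its number of children. Therefore
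\[
\sum_j|T_j|=k,\qquad\sum_jD(T_j)\ge D(T)-1 .
\]
For a block label $b$, define
\[
f_{\nu,b}(u)=-\E_\xi\Big[c_r(u)\prod_{j=0}^rz^TY_{T_j}^{\{b\}}\Big].
\]

Expand the product as a sum over labelings of the other $k-1$ nodes of $T$ by blocks different from $b$. All labelings with distinct labels occur. By \eqref{weights}, each of them receives weight $K^{-(k-1)}$, and every labeling with a repeated label receives weight zero. Collecting the labelings of $T$ that use $b$, we obtain
\[
a^T\hat t(T)=\frac{K^k}{(K)_k}\cdot\frac1{Km}\sum_{i\in I_b}\sum_\nu f_{\nu,b}(u_i)+\text{terms that do not involve the data in }I_b .
\]
The identity part of $\hat S_1^b$ belongs to the last group. The functions $f_{\nu,b}$ depend only on the other blocks, and $K^k/(K)_k\le e^k$. So (F3) gives
\begin{equation}\label{es}
\Var\{a^T\hat t(T)\}\le\frac{e^{2k}}{n_1}\max_b\Big(\sum_\nu\|f_{\nu,b}(u)\|_{L^2}\Big)^2,
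\end{equation}
where $u$ is independent of the blocks.

To bound $\|f_{\nu,b}(u)\|_{L^2}$, move $\E_\xi$ outside the norm and integrate first over $u$. For $r\ge1$, H\"older's inequality and \eqref{coef} bound the $L^2$ norm in $u$ by $C^r\Lambda^{r-1}\prod_j\|Y_{T_j}^{\{b\}}\|$. For $r=0$ the bound is $C\|Y_{T_0}^{\{b\}}\|$.

Since $\sum_j|T_j|/(4K)\le1/2$, we can now apply H\"older's inequality and \eqref{moment}. The $r$ unmarked branches contribute $\Lambda^{-r}$, so in both cases
\[
\|f_{\nu,b}(u)\|_{L^2}\le C^k\epsilon^{D(T)-1}\le C^k\epsilon^{(k-1)/2}.
\]
Insert this in \eqref{es} and sum the standard deviations over all trees with at least two nodes:
\begin{equation}\label{var}
\Big[\Var\Big\{a^T\!\!\sum_{2\le|T|\le K}\!\!\hat t(T)\Big\}\Big]^{1/2}\le\frac1{\sqrt n}\sum_{k\ge2}C^k\epsilon^{(k-1)/2}\le C\sqrt{\epsilon/n}.
\end{equation}

\paragraph{Step 5: conclusion.}
We have
\[
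\bar w-w_0=B^{1/2}\Big[(\bar h-h_*)+\sum_{|T|\le K}\{\hat t(T)-t(T)\}\Big].
\]
The contribution of the one-node tree to $a^T(\bar w-w_0)$ is the centered average of $-V'(u_i^T\hat w)a^TBu_i$ over $I_*$. By \eqref{good} and the bound on $V''$,
\begin{equation}\label{score}
\|V'(u^T\hat w)a^TBu-V'(u^Tw_0)a^TH^{-1}u\|_{L^2}\le C\delta .
\end{equation}
The second variable in \eqref{score} has mean zero. So the one-node contribution differs from the leading term of \eqref{lin} by at most $C\delta/\sqrt n$ in $L^2$. The rest is bounded by \eqref{bias} and by \eqref{var}, applied in the direction $B^{1/2}a$. Thus $\E R_a^2\le C\epsilon/n$. \qed

\subsection*{Proof of Corollary \ref{ci}}

The bound on $r_n$ follows from \eqref{lin} and Chebyshev's inequality.

By \eqref{class}, $\tau_a^2=a^TH^{-1}JH^{-1}a$ lies in $[c,C]$, and the summands in \eqref{lin} have bounded third moments. By the Berry--Esseen theorem, the standardized leading term is within $C/\sqrt n$ of $\Phi$ in Kolmogorov distance. On the pilot event, Chebyshev's inequality gives $P(\sqrt n|R_a|>\epsilon^{1/3})\le C\epsilon^{1/3}$.

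On the same event, \eqref{score} and bounded fourth moments give $\E|\hat\tau_a^2-\tau_a^2|\le C(\delta+n^{-1/2})\le C\epsilon$. Hence $P(|\hat\tau_a/\tau_a-1|>\epsilon^{1/3})\le C\epsilon^{2/3}$. Finally, $\sup_t|\Phi(t(1+s)+s')-\Phi(t)|\le C(|s|+|s'|)$ for $|s|\le1/2$. Combining these estimates gives the bound $C\epsilon^{1/3}=C\kappa^{1/12}$. \qed

\subsection*{Proof of Proposition \ref{lower}}

The labels are independent of the $u_i$, so it suffices to specify the law of $u$. Constants now depend on $V$ and $\beta$.

\paragraph{Step 1: the population minimizer.}
Let $L_0$ be the population loss under $N(\mu,I)$ with $\|\mu\|=1$, and let $g\sim N(0,1)$. Since $V$ is nonincreasing,
\[
L_0(w)=\E V(\mu^Tw+\|w\|g)\ge\psi(\|w\|),\qquad\psi(s):=\E V(s(1+g)).
\]
Equality holds when $w$ is a nonnegative multiple of $\mu$. The function $\psi$ is convex, satisfies $\psi'(0)=V'(0)<0$, and tends to infinity. Hence $L_0$ is minimized at $\rho\mu$, where $\rho>0$ minimizes $\psi$.

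The function $L_0$ is strictly convex. Otherwise it is affine on a segment $[w,w']$ that avoids $0$, and then $V$ is affine between $u^Tw$ and $u^Tw'$ for every $u$. If $w$ and $w'$ are linearly independent, this makes $V$ affine. If they are collinear, it makes $V$ affine on each half-line, and hence affine because it is differentiable at $0$. But a margin loss is not affine.

For a distribution in $\cN_p$, the function $L-L_0/2$ is convex and nonnegative. Thus $L$ has a unique minimizer, and
\begin{equation}\label{bounded}
\psi(\|w_0\|)\le L_0(w_0)\le2L(w_0)\le2V(0).
\end{equation}

\paragraph{Step 2: the two families.}
Let $M\ge2$ be an integer to be chosen later, and put
\[
\theta^2=\frac d{48Mn},\qquad\eta^2=\frac d{32n},\qquad\mu_v=\big(0,\sqrt{1-\theta^2},\theta v^T,0,\dots,0\big)^T .
\]
Let $P_v$ be $N(\mu_v,I)$. Its minimizer is $w_v=\rho\mu_v$, which proves (i). Write $u^{(1)}$ for the first coordinate of $u$. Under $P_v$ it is independent of the other coordinates, and so of $Z_v=u^Tw_v\sim N(\rho,\rho^2)$.

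Choose a phase $\varphi$ with $\E\{V'(Z)\cos(\omega Z+\varphi)\}=G(\omega)$. Define
\[
\frac{dQ_v}{dP_v}=1+\eta\,\operatorname{sign}(u^{(1)})\cos(\omega Z_v+\varphi).
\]
This is a probability density, and $Q_v\in\cN_p$. Both laws are invariant under a sign change of any coordinate after the first $d+2$, so uniqueness of the minimizer gives (iii). Rotations of the $d$ middle coordinates show that $\Delta$ does not depend on $v$.

Let $L_1$ be the population loss under $Q_v$. The law of the last $p-1$ coordinates is the same under $P_v$ and $Q_v$, and $\nabla L_0(w_v)=0$. Hence
\[
\nabla L_1(w_v)=\E_{Q_v}\{V'(Z_v)u\}=b\,e_1,\qquad b=\eta\sqrt{2/\pi}\,G(\omega).
\]
The variable $V(Z_v+tu^{(1)})-V(Z_v)-tV'(Z_v)u^{(1)}$ is nonnegative, and $dQ_v/dP_v\le3/2$. Since $V$ is Lipschitz, it follows that
\begin{align*}
L_1(w_v+te_1)-L_1(w_v)-bt&\le\tfrac32\{L_0(w_v+te_1)-L_0(w_v)\}\\
&=\tfrac32\,\E\{V(\rho+\sqrt{\rho^2+t^2}\,g)-V(\rho+\rho g)\}\le C_2t^2 .
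\end{align*}
Thus $\min L_1\le L_1(w_v)-b^2/(4C_2)$. Convexity gives $\min L_1\ge L_1(w_v)+b\Delta$. Therefore $|\Delta|\ge b/(4C_2)$, which proves (ii).

\paragraph{Step 3: the total variation distance.}
Draw $v$ uniformly from the sphere. Let $g_1,\dots,g_n\in\R^d$ be the middle coordinates of the observations. Under both families they are i.i.d. $N(\theta v,I)$ given $v$. Draw further independent vectors from this law until there are $N=Mn$ in all, and reveal their mean $\bar g$ together with the data. This can only increase the total variation distance.

Under the $P$ mixture, $\bar g$ is sufficient for $v$. Thus $v$ and the data are independent given $\bar g$. The conditional density of $v$ with respect to $dv$ is
\begin{equation}\label{post}
\pi(v\mid\bar g)=\frac{\exp(N\theta\,\bar g^Tv)}{\int\exp(N\theta\,\bar g^Tv'')\,dv''}\le\exp(N\theta\,\bar g^Tv),
\end{equation}
where the inequality is Jensen's.

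Write $k_i(v)=\cos(\omega u_i^Tw_v+\varphi)$. The likelihood ratio of the $Q$ mixture to the $P$ mixture is
\[
\mathcal L=\int\prod_{i=1}^n\{1+\eta\operatorname{sign}(u_i^{(1)})k_i(v)\}\,\pi(v\mid\bar g)\,dv .
\]
Given $\bar g$, let $v,v'$ be independent draws from $\pi(\cdot\mid\bar g)$, independent of the data. Averaging over the signs gives, under the $P$ mixture,
\[
\E\mathcal L^2=\E\prod_{i=1}^n\{1+\eta^2k_i(v)k_i(v')\}.
\]

Condition on $(\bar g,v,v')$. The product is nonnegative. It depends on the $g_i$ only through their projections on a plane containing $v$ and $v'$. In an orthonormal basis of this plane, the projections form two independent Gaussian vectors in $\R^n$, each with covariance $I-\mathbf 1\mathbf 1^T/N$. This matrix has one eigenvalue $1-1/M$, and all the others equal $1$. The joint density of the two vectors is therefore at most $(1-1/M)^{-1}$ times their density when the $g_i$ are i.i.d. $N(\bar g,I)$.

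Under this i.i.d. law the factors of the product are independent. Moreover,
\[
\Var(Z_v-Z_{v'})=2\rho^2\theta^2(1-v^Tv')\le4\rho^2(1-\theta^2)\le\Var(Z_v+Z_{v'}).
\]
The product formula for cosines and the Gaussian characteristic function give
\[
|\E k_i(v)k_i(v')|\le\exp\{-\omega^2\rho^2\theta^2(1-v^Tv')\}.
\]
Choose the constant $C$ in the proposition so that $\omega^2\rho^2\theta^2\ge4\log d$. The last bound is then at most $d^{-2}$ when $v^Tv'\le1/2$, and it is always at most $1$. As $n\eta^2=d/32$, we get
\begin{equation}\label{second}
\E\mathcal L^2\le(1-1/M)^{-1}\big\{e^{1/d}+e^{d/32}P(v^Tv'>1/2)\big\}.
\end{equation}

The pair $(v,\bar g)$ has its original joint law, so $\bar g\mid v\sim N(\theta v,I/N)$. By \eqref{post}, the density of $v'$ given $v$ is at most
\[
\E\{\exp(N\theta\,\bar g^Tv')\mid v\}\le\exp(3N\theta^2/2)=e^{d/32}.
\]
The cap $\{v':v^Tv'>1/2\}$ has uniform measure at most $e^{-d/8}$ \citep[Lemma 2.2]{Ball}. So \eqref{second} is at most $(1-1/M)^{-1}(e^{1/d}+e^{-d/16})$. This is below $1+4\beta^2$ once $M$ and $d_0$ are large. The total variation distance is at most $\frac12(\E\mathcal L^2-1)^{1/2}$, which proves (iv). \qed

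\subsection*{Proof of Corollary \ref{necessary}}

Take $d=\lfloor c'n/(\log n)^{2\sigma-1}\rfloor$, with $c'$ small enough that $d\le\min(p_n-2,n)$ for all large $n$. By \eqref{rlow} and the hypothesis,
\[
G(\omega)\le Cd^{-1/2}\le Cn^{-1/3}\quad\text{for all }\omega\ge C_3(\log n)^\sigma .
\]
For large $\omega$, choose $n=\lfloor\exp\{(\omega/C_3)^{1/\sigma}\}\rfloor$. Since $G$ is even and bounded, this gives $G(\omega)\le C\exp(-c|\omega|^{1/\sigma})$ for all $\omega$.

Let $f$ be the density of $Z$. Then $G$ is the modulus of the Fourier transform of the integrable function $V'f$. By Fourier inversion, $V'f$ agrees almost everywhere with a smooth function whose $r$th derivative is bounded by
\[
C\int|\omega|^re^{-c|\omega|^{1/\sigma}}\,d\omega\le C^{r+1}(r!)^\sigma .
\]
Since $V'$ is monotone, the agreement holds everywhere.

The function $1/f$ is the exponential of a quadratic. Cauchy's estimate on circles of radius $\sqrt r$ bounds its $r$th derivative on $[-t_0,t_0]$ by $C^{r+1}\sqrt{r!}$. Leibniz's rule now gives the stated bound for $V'=(V'f)/f$. When $\sigma=1/2$, that bound shows that the Taylor series of $V$ at $0$ has infinite radius of convergence and represents $V$ on $\R$. \qed

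\subsection*{Proof of Corollary \ref{logistic}}

The positive statements follow from Corollary~\ref{ci} with $\sigma=1$.

For the lower bounds, we first check that $\cN_p\subset\cP_p(A)$ for large $A$. The tail condition follows from the upper bound on the density, and \eqref{bounded} bounds $\|w_0\|$. The density bound also gives constants $c,C$ such that, for every unit $a$, the event $\{|u^Tw_0|\le C,\ |a^Tu|\ge c\}$ has probability at least $1/2$. On $[-C,C]$, both $V''$ and $|V'|$ are bounded away from zero. This gives the lower bounds on $H$ and $J$.

Next, move the contour in $\int e^{i\omega t}f(t)(1+e^t)^{-1}dt$ from the real line to $\operatorname{Im}t=2\pi$. The Gaussian density $f$ is entire and has no zeros, and the only pole crossed is $t=i\pi$. Therefore
\[
G(\omega)=2\pi|f(i\pi)|e^{-\pi\omega}+O(e^{-2\pi\omega})\qquad(\omega\to\infty).
\]
By \eqref{rlow}, for all sufficiently large $d\le\min(p-2,n)$,
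\[
r_n(\cP_p(A))\ge c\sqrt{d/n}\,\exp\big\{-C_4\sqrt{n\log d/d}\big\}.
\]
If $d\ge Ln/\log n$ with $L\ge1$, the right side is at least $c(\log n)^{-1/2}n^{-C_4/\sqrt L}$. Taking $L$ to be a large constant gives the bound $n^{-1/4}$. Letting $L\to\infty$ gives $n^{-o(1)}$. Taking $d=\min(p-2,n)$ when $n/p\to\alpha$ gives the last statement. \qed

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1995)]{AYZ} Alon, N., R. Yuster, and U. Zwick (1995). Color-coding. \emph{Journal of the ACM 42}.

\bibitem[Ball(1997)]{Ball} Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press.

\bibitem[Bellec(2022)]{Bellec} Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

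\bibitem[Chang and Kuchibhotla(2026)]{CK} Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. Preprint.

\bibitem[Chang et~al.(2023)]{CKR} Chang, W., A. K. Kuchibhotla, and A. Rinaldo (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

\bibitem[Chen et~al.(2024)]{CLM} Chen, X., L. Liu, and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

\bibitem[Diakonikolas et~al.(2017)]{DKS} Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}.

\bibitem[He and Shao(2000)]{HS} He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. \emph{Journal of Multivariate Analysis 73}.

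\bibitem[Huang and Zeng(2024)]{HZ} Huang, H. and P. Zeng (2024). Statistical inference in classification of high-dimensional Gaussian mixture. arXiv:2410.19950.

\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Koltchinskii and Li(2023)]{KL} Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

\bibitem[Kong and Valiant(2018)]{KV} Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\bibitem[Lin et~al.(2024)]{Lin} Lin, L., F. Su, W. Mou, P. Ding, and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

\bibitem[Loureiro et~al.(2021)]{Loureiro} Loureiro, B., G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborov\'a (2021). Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions. In \emph{NeurIPS}.

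\bibitem[Lu(2026)]{Lu} Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

\bibitem[Mignacco et~al.(2020)]{Mignacco} Mignacco, F., F. Krzakala, Y. M. Lu, P. Urbani, and L. Zdeborov\'a (2020). The role of regularization in classification of high-dimensional noisy Gaussian mixture. In \emph{ICML}.

\bibitem[Robins et~al.(2008)]{Robins} Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.

\bibitem[Sur and Cand\`es(2019)]{SC} Sur, P. and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences 116}.

\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

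\bibitem[Wang et~al.(2023)]{WZGZ} Wang, B., L. Zhou, Y. Gu, and H. Zou (2023). Density-convoluted support vector machines for high-dimensional classification. \emph{IEEE Transactions on Information Theory 69}.

\bibitem[White(1982)]{White} White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica 50}.

\bibitem[Yaakoubi et~al.(2026)]{Yaakoubi} Yaakoubi, C., C. Louart, M. Tiomoko, and Z. Liao (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

\bibitem[Zhao et~al.(2022)]{ZSC} Zhao, Q., P. Sur, and E. J. Cand\`es (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli 28}.

\end{thebibliography}

\end{document}
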